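\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dif}{\mathop{}\!\mathrm d}
\newcommand{\wt}{\widetilde}

\title{Optimal exact simulation of subordinated Wright-Fisher priors with arbitrary clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact sampler is constructed for a Wright-Fisher diffusion run on an arbitrary independent clock $C$. It uses only the Laplace transform of the clock and needs none of the drift or stable-index conditions of Judd and Span\`o. The mean number of evaluations of the transform is at most a constant times $1+\E[C(t)^{-1/2};C(t)>0]$, uniformly in the number of types. The alternating series method, where it applies, needs order $\E[C(t)^{-1}]$ or more. A matching minimax lower bound is proved, and it holds even for approximate samplers. Exact prior and posterior sampling at finitely many times follows, with no Markov assumption and no simulation of the clock.
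\end{abstract}

\section{Introduction}

The Wright-Fisher (WF) diffusion $X$ with mutation parameter $\theta\in(0,\infty)^K$ moves on the simplex $\Delta_K$ and is reversible for the Dirichlet law $\mathcal D_\theta$. It began as a model of allele frequencies. In Bayesian statistics it serves as a prior for proportions that change over time, and it leads to finite-mixture filters \cite{PR}. Judd and Span\`o \cite{JuS} added jumps and long memory by running $X$ on an independent non-decreasing clock $C$. The result $\wt X=X\circ C$ is the subordinated Wright-Fisher (sWF) prior. For observation times $0=t_0<\dots<t_T$, the statistical model is
\begin{equation}\label{model}
Y_i\mid\wt X\ \overset{\rm ind}{\sim}\ f_{\wt X(t_i)},\qquad \wt X\sim{\rm sWF}(\theta,C,\nu^*),
\end{equation}
where $f_x$ is multinomial and $\nu^*$ is the law of $\wt X(0)$.

Given its starting point, $\wt X(t)$ has a mixture distribution indexed by the state $M$ of a dual death process. Simulating the prior therefore comes down to simulating $M$, whose law is determined by $\Phi_t(\lambda)=\E[e^{-\lambda C(t)}]$.

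Jenkins and Span\`o \cite{JeS} solved this problem for deterministic clocks by the alternating series method. The main simulation result of \cite{JuS} (Proposition 6 and Algorithm 3 there) extends their solution, using only $\Phi_t$, to two kinds of subordinator: those with positive drift, and those whose L\'evy density behaves like $u^{-1-\alpha}$ at zero with $\alpha\in(1/2,1)$. This excludes the driftless Poisson, gamma and inverse Gaussian clocks, stable clocks of index at most $1/2$, and inverse subordinators. For these, \cite{JuS} simulates the clock itself, which takes a dedicated algorithm for the family in question (see e.g.\ \cite{Chi,BCT}).

In this paper all conditions on the clock are removed, and the cost of sampling $M$ is determined up to a constant factor. Theorem \ref{main} gives one exact sampler for all clocks. The number $N$ of values of $\Phi_t$ that it reads is almost surely finite, and
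\[
\E[N]\le A\big(1+\E[C(t)^{-1/2};\,C(t)>0]\big),
\]
where $A$ depends only on $|\theta|=\sum_k\theta_k$. In particular, the mean cost is finite for every inverse subordinator. Theorem \ref{lower} shows that the order $C(t)^{-1/2}$ cannot be improved, even at the price of a total variation error of $1/10$.

\subsubsection*{Beyond alternating series}

Sharper estimates of the series used in \cite{JuS} could not give such a result. We find exactly when that series converges (Corollary \ref{series}). For gamma and inverse stable clocks it diverges for all but finitely many mixture weights. We replace it by finite sums that bound the weights from either side, with a geometric error uniform over all clocks (Proposition \ref{bounds}).

The starting point is an identity that expresses the eigenvalues as rational moments of $M$; see Griffiths and Span\`o \cite{GS}. Sampling from convergent bounds is classical \cite{Dev86}, and Devroye \cite{Dev91} studied discrete laws specified by their moments or generating function. Our sums are similar in spirit to the accelerations of alternating series in \cite{CVZ}.

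\subsubsection*{The cost of a draw}

When $C(t)=s$ is small, $M$ is approximately normal with mean $2/s$ and variance of order $1/s$ \cite{Gri}. The series method reads at least $M$ eigenvalues. But $M$ can distinguish only about $s^{-1/2}$ clock values in $[s,2s]$, and this smaller number turns out to be the true cost.

The upper bound combines band-limited minorants, an idea going back to Beurling and Selberg \cite{Vaa}, with Osipenko's interpolation formula for bounded analytic functions \cite{Osi}. The lower bound hides a standard pair of moment-matching laws in Gaussian noise. Query lower bounds for sampling have been studied for other oracles, for example in \cite{CGLLR}.

\subsection{Structure of the paper}

Section \ref{s2} collects what is needed about the WF diffusion and its dual. Section \ref{s3} gives the new representation of the sWF mixture weights. Section \ref{s4} contains the samplers and the lower bound, and Section \ref{s5} treats posterior distributions. Proofs are in the Appendix.

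\section{Wright-Fisher diffusions}\label{s2}

Put $a=|\theta|$ and $\lambda_j=j(j+a-1)/2$. Rising and falling factorials are written $(x)_{(j)}$ and $x_{[j]}$. The letters $A$ and $c$ denote positive constants that depend only on $a$ and may change from line to line.

With $\mathcal M$ the multinomial mass function, define the kernels
\[
\Pi_m(x,\cdot)=\sum_{|\boldsymbol l|=m}\mathcal M(\boldsymbol l;m,x)\,\mathcal D_{\theta+\boldsymbol l}\quad(m\in\Z_+),\qquad \Pi_\infty(x,\cdot)=\delta_x .
\]
A draw from $\Pi_m(x,\cdot)$ takes one multinomial and one Dirichlet variable. Let $E_1,E_2,\dots$ be independent standard exponential variables, and set
\[
\tau_m=\sum_{j\ge m}E_j/\lambda_j,\qquad Z(s)=\#\{m\ge1:\tau_m>s\},\qquad q_m(s)=\Prb[Z(s)=m].
\]
Then $Z$ is the death process with rates $\lambda_j$ started from $Z(0)=\infty$. The WF transition function is \cite{EG}
\begin{equation}\label{wf}
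p_s(x,\cdot)=\E\big[\Pi_{Z(s)}(x,\cdot)\big],\qquad s\ge0 .
\end{equation}

\subsection{Dual process}

For $m\ge1$, conditioning on $\tau_{m+1}$ shows that $\lambda_mq_m$ is the continuous density of $\tau_m$. We have $\mu_m:=\E[\tau_m]\sim2/m$ and ${\rm Var}(\tau_m)\le Am^{-3}$. Since $-\log(1-x)-x\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{mgf}
\E\big[e^{z(\tau_m-\mu_m)}\big]\le e^{Az^2/m^3},\qquad -\lambda_m/2\le z\le\lambda_m/2 .
\end{equation}

For $i,j\in\Z_+$ let
\[
\rho_j(i)=\frac{i_{[j]}}{(i+a)_{(j)}}\in[0,1],\qquad\rho_j(\infty)=1 .
\]
One has $\lambda_i[\rho_j(i-1)-\rho_j(i)]=-\lambda_j\rho_j(i)$, so $\rho_j$ is an eigenfunction of the death process. Starting the process at a finite state and letting that state tend to infinity gives the known identity
\begin{equation}\label{moment}
\E[\rho_j(Z(s))]=e^{-\lambda_js},\qquad s\ge0 .
\end{equation}
The case $j=1$ gives $\E[1/(Z(s)+a)]\le s/2$, so by Jensen's inequality
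\begin{equation}\label{meanZ}
\E[Z(s)]\ge 2/s-a .
\end{equation}

\section{Subordinated Wright-Fisher priors}\label{s3}

A \emph{clock} is any non-decreasing process $C$ with values in $[0,\infty)$ that starts at $0$ and is independent of $X$ and $Z$. Two examples are a subordinator $S$, with Laplace exponent $\psi\not\equiv0$ and L\'evy measure $\pi$, and its inverse $R(t)=\inf\{u:S(u)>t\}$. Fix $t>0$ and write
\[
M=Z(C(t)),\qquad \wt q_m=\Prb[M=m],\qquad\varphi_j=\Phi_t(\lambda_j).
\]
Set also $\varphi_\infty=\Phi_t(\infty)=\Prb[C(t)=0]$, which equals $\wt q_\infty$. By \eqref{wf} and \eqref{moment}, the law $\wt p_t(x,\cdot)$ of $\wt X(t)$ given $\wt X(0)=x$ and its eigenvalues $\varphi_j$ satisfy
\begin{equation}\label{swf}
\wt p_t(x,\cdot)=\E[\Pi_M(x,\cdot)],\qquad\varphi_j=\E[\rho_j(M)]\quad(j\in\Z_+).
\end{equation}

\subsection{Distributional properties}

In \cite[Proposition 2]{JuS} the weight $\wt q_m$ is represented by the series
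\begin{equation}\label{alt}
\sum_{j\ge m}(-1)^{j-m}\kappa_{j,m}\varphi_j,\qquad
\kappa_{j,m}=\frac{(2j+a-1)(m+a)_{(j-1)}}{m!\,(j-m)!},\quad\kappa_{0,0}=1 .
\end{equation}
To obtain a representation valid for every clock, take integers $0\le m\le k\le J$ and define
\begin{equation}\label{F}
F_{m,k,J}(i)=\frac{(m+a)_{(J)}}{(i+a)_{(J)}}\prod_{0\le l\le k,\ l\ne m}\frac{i-l}{m-l}.
\end{equation}
The rational functions $P(i)/(i+a)_{(J)}$ with $\deg P\le J$ have $\rho_0,\dots,\rho_J$ as a basis, because $\rho_j$ vanishes at $0,\dots,j-1$ and not at $j$. Hence $F_{m,k,J}=\sum_{j\le J}\gamma_j\rho_j$, and the identity extends to $i=\infty$ by taking limits. The $\gamma_j$ do not depend on the clock. They are found by forward substitution at $i=0,\dots,J$. Define
\[
\ell_{m,k,J}:=\sum_{j=0}^J\gamma_j\varphi_j=\E[F_{m,k,J}(M)].
\]

\begin{prop}\label{bounds}
For every clock the following hold.
\begin{itemize}
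\item[(i)] $\ell_{m,k,J}\le\wt q_m$ if $k-m$ is odd, and $\ell_{m,k,J}\ge\wt q_m$ if $k-m$ is even.
\item[(ii)] If $k\ge2m$ and $J\ge11(k+a)$, then $|F_{m,k,J}(i)|\le2^{-(k-m)}$ for all $i\in\Z_+\cup\{\infty\}$ other than $m$, and
\[
|\ell_{m,k,J}-\wt q_m|\le2^{-(k-m)}\,\Prb[k<M<\infty].
\]
\item[(iii)] $\ell_{m,J,J}$ is the partial sum of \eqref{alt} over $j\le J$.
\end{itemize}
\end{prop}

By (i) and (iii), the partial sums of \eqref{alt} always lie alternately above and below $\wt q_m$, as in Bonferroni's inequalities. No monotonicity of the terms is needed. This settles the range of the series method.

\begin{cor}\label{series}
The series \eqref{alt} converges if and only if $j^{2m+a-1}\varphi_j\to0$, and its sum is then $\wt q_m$. For $C=S$ it converges for all $m$ if and only if $\psi(\lambda)/\log\lambda\to\infty$ as $\lambda\to\infty$. For $C=R$ with $\pi(t,\infty)>0$ it diverges for every $m\ge2$.
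\end{cor}

So the series method extends to all stable and inverse Gaussian subordinators. It does not extend to gamma, compound Poisson or inverse stable clocks. For those, \eqref{alt} has to be replaced by the limit provided by Proposition \ref{bounds}(ii).

\section{Exact simulation}\label{s4}

\begin{defn}
A \emph{$\Phi$-sampler} is a measurable randomised procedure whose only access to the clock is the evaluation of $\Phi_t$ at adaptively chosen points of $[0,\infty]$. Its cost $N$ is the number of evaluations that it makes.
\end{defn}

As usual \cite{Dev86}, real arithmetic is taken to be exact. The value $\Phi_t(\infty)$ is $e^{-t\pi(0,\infty)}$ for a compound Poisson clock. It is zero for all other subordinators and for all inverse subordinators.

By \eqref{swf}, a draw of $M$ gives a draw from $\wt p_t(x,\cdot)$ at no further cost. Our samplers run in stages $n=1,2,4,\dots$. Stage $n$ supplies a finite set $I_n$ and lower bounds $\ell^{(n)}_m\le\wt q_m$ for $m\in I_n$.

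\begin{algorithm}[ht]
\caption{Exact simulation from lower bounds}\label{alg}
\begin{algorithmic}[1]
\State Draw $U\sim{\rm Uniform}(0,1)$ and set $w_m\gets0$ for all $m$
\For{$n=1,2,4,\dots$}
\For{each $m\in I_n$ with $\ell_m^{(n)}>w_m$}
\State $U\gets U-(\ell_m^{(n)}-w_m)$, then $w_m\gets\ell_m^{(n)}$
\State \textbf{if} $U<0$ \textbf{then return} $m$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The initial values of $U$ that lead to the output $m$ have total length $\sup_n\max(\ell_m^{(n)},0)$. Therefore the algorithm halts almost surely and is exact, provided $\ell_m^{(n)}\to\wt q_m$ for each $m$. Moreover,
\begin{equation}\label{pass}
\Prb[\text{no output by the end of stage }n]\le1-\sum_{m\in I_n}\ell^{(n)}_m .
\end{equation}
The simplest choice is $I_n=\{0,\dots,n-1,\infty\}$ with
\begin{equation}\label{elem}
\ell_\infty^{(n)}=\varphi_\infty,\qquad\ell_m^{(n)}=\ell_{m,\,m+2n+1,\,J_n}\quad(m<n),\qquad J_n=\lceil11(3n+a)\rceil .
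\end{equation}

\begin{prop}\label{simple}
With the bounds \eqref{elem}, Algorithm \ref{alg} returns an exact draw of $M$ for every clock. Stage $n$ takes $O(n)$ evaluations and $O(n^3)$ arithmetic operations. The probability of no output by the end of stage $n$ is at most $2\,\Prb[n\le M<\infty]$.
\end{prop}

\subsection{Reducing the number of evaluations}

This sampler, like Algorithm 3 of \cite{JuS}, reads at least $M$ eigenvalues before it returns a finite $M$. For a positive clock its mean cost is thus at least $2\E[1/C(t)]-a$, by \eqref{meanZ}. The next result shows that about $\sqrt L$ well-chosen eigenvalues give good lower bounds for $L$ weights at once.

\begin{prop}\label{block}
There is $L_0=L_0(a)$ with the following property. For every integer $L\ge L_0$ and every $r\in[1,L^{1/4}]$ there are a set $\mathcal J$ of at most $97r\sqrt L$ indices, and functions $P_L,\dots,P_{2L-1}$ in the real span of $1$ and $\{e^{-\lambda_js}:j\in\mathcal J\}$, such that for all $s\ge0$ one has $P_m(s)\le q_m(s)$ and
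\begin{equation}\label{deficit}
\sum_{m=L}^{2L-1}\big(q_m(s)-P_m(s)\big)\le Ae^{-cr^2}\ind\{1/8\le Ls\le5\}+Ae^{-cr\sqrt L}.
\end{equation}
\end{prop}

Each $\E[P_m(C(t))]$ is a lower bound for $\wt q_m$ and a linear combination of $1$ and the $\varphi_j$, $j\in\mathcal J$. At every stage $n\ge L_0$, we add to \eqref{elem} the bounds
\begin{equation}\label{fast}
\ell_m^{(n)}=\E[P_m(C(t))],\qquad L\le m<2L,\qquad r=n^{1/2}L^{-1/4},
\end{equation}
for $L=n,2n,4n,\dots,n^2$. Then $I_n=\{0,\dots,2n^2-1,\infty\}$.

\begin{thm}\label{main}
For every clock, Algorithm \ref{alg} with the bounds \eqref{elem} and \eqref{fast} returns an exact draw of $M$. It thus samples $\wt p_t(x,\cdot)$ exactly, for all $K$, $\theta$ and $x$. It evaluates $\Phi_t$ only at the points $\lambda_j$ and $\infty$, and
\begin{equation}\label{tail}
\Prb[N>y]\le A\,\E\big[e^{-cy\sqrt{C(t)}};\,C(t)>0\big]+Ae^{-cy^{3/4}},\qquad y\ge0 .
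\end{equation}
Consequently, for every $p>0$ and a constant $A_p$ depending only on $a$ and $p$,
\[
\E[N^p]\le A_p\big(1+\E[C(t)^{-p/2};\,C(t)>0]\big),\qquad
\E[N]\le A\Big(1+\sum_{j\ge1}(\varphi_j-\varphi_\infty)\Big).
\]
\end{thm}

\begin{cor}\label{inverse}
For every inverse subordinator clock, $\E[N]\le A\big(1+\sqrt{\psi(1/t)}\big)$. In contrast, $\E[M]=\infty$ whenever $\pi(t,\infty)>0$.
\end{cor}

\subsection{Optimality}

For clocks with $C(t)\in[s,2s]$ and $s\le1$, Theorem \ref{main} gives $\E[N]\le As^{-1/2}$. Neither evaluations at other real points nor a fixed error tolerance can lower this order.

\begin{thm}\label{lower}
There are $c,s_0>0$, depending only on $a$, such that the following hold for every $s\in(0,s_0)$.
\begin{itemize}
\item[(i)] Suppose that, for every law of $C(t)$ on $[s,2s]$, the output of a $\Phi$-sampler is within total variation distance $1/10$ of the law of $M$. Then $\Prb[N>cs^{-1/2}]\ge1/2$ for at least one such law.
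\item[(ii)] There are $K$, $x\in\Delta_K$ and $\theta\in(0,\infty)^K$ with $|\theta|=a$, all depending on $s$, for which the same is true of samplers of $\wt p_t(x,\cdot)$.
\end{itemize}
\end{thm}

\begin{rmk}
(a) Theorem \ref{lower} is a minimax statement. It concerns the dual variable $M$, and bounds for the signal that are uniform in the number of types. It does not exclude cheaper samplers for a particular family of clocks, or for the signal with $K$ fixed.

(b) Only evaluations of $\Phi_t$ are counted. The coefficients of the $P_m$ are explicit integrals that do not involve the clock. They may be rounded down to within $e^{-r\sqrt L}$ without affecting Proposition \ref{block}. The constants have not been optimised, and Proposition \ref{simple} is the more practical option for moderate $M$.
\end{rmk}

\section{Posterior inference}\label{s5}

For non-Markovian clocks, the exact posterior sampler of \cite[Algorithm 4]{JuS} requires exact draws of $(C(t_1),\dots,C(t_T))$. For the signal, this requirement can be dropped. Let
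\[
\Phi(z_1,\dots,z_T)=\E\Big[\prod_{i=1}^Te^{-z_i(C(t_i)-C(t_{i-1}))}\Big],\qquad z_i\in[0,\infty],
\]
with the convention $e^{-\infty\cdot u}=\ind\{u=0\}$. Infinite arguments account for flat stretches of the clock.

\begin{prop}\label{post}
In the model \eqref{model}, let $C$ be any clock and suppose that $\nu^*$ can be sampled. Then $(\wt X(t_0),\dots,\wt X(t_T))$ can be sampled exactly, both under the prior and given any data $y_{0:T}$ of positive probability. The sampler uses almost surely finitely many values of $\Phi$ on $\{\lambda_0,\lambda_1,\dots,\infty\}^T$, and no other information on the clock.
\end{prop}

The posterior step is by rejection. The mean number of proposals is the reciprocal of the marginal likelihood, as in \cite[Algorithm 4]{JuS}, and no optimality is claimed for it.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{bounds}]
Write $F=F_{m,k,J}$ and $d=k-m$.

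(i) On $\{0,\dots,k\}$ the function $F$ is the indicator of $m$. For $k<i\le\infty$ one has $(-1)^dF(i)\ge0$. Since $\ell_{m,k,J}-\wt q_m=\E[F(M);M>k]$, the claim follows.

(ii) Here $k<J$, so $F(\infty)=0$. Let $k<i<\infty$ and $V\sim{\rm Beta}(m+a,J)$. The prefactor in \eqref{F} equals $\E[V^{i-m}]$, so
\[
|F(i)|=\binom im\binom{i-m-1}{d}\E[V^{i-m}]\le\binom km\binom ik\E[V^{i-m}].
\]
Because $\binom ikV^{i-k}(1-V)^k\le1$,
\[
|F(i)|\le\binom km\E\big[V^d(1-V)^{-k}\big]=\binom km\frac{(m+a)_{(d)}\,(J+a)_{(m)}}{(J-k)_{(k)}} .
\]
The assumption on $J$ gives $(k+a)/(J-k)\le1/10$ and $(J+a+k)/(J-k)\le6/5$. Since $m\le d$, we get $|F(i)|\le4^d\,10^{-d}\,(6/5)^d\le2^{-d}$. Both assertions follow.

(iii) For $J>m$, the difference $F_{m,J,J}-F_{m,J-1,J-1}$ lies in the span of $\rho_0,\dots,\rho_J$ and vanishes at $0,\dots,J-1$. It is therefore a multiple of $\rho_J$. The multiple can be read off at infinity, where
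\[
F_{m,J,J}(\infty)=(-1)^{J-m}\frac{(m+a)_{(J)}}{m!\,(J-m)!},
\]
and it equals $(-1)^{J-m}\kappa_{J,m}$. In the same way $F_{m,m,m}=\kappa_{m,m}\rho_m$. Sum these identities and use \eqref{swf}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{series}]
Consecutive partial sums enclose $\wt q_m$. So the series converges exactly when its terms tend to zero, and it then converges to $\wt q_m$. The first assertion follows from
\[
\kappa_{j,m}\sim \frac{2j^{2m+a-1}}{m!\,\Gamma(m+a)},\qquad j\to\infty .
\]
If $\varphi_j=e^{-t\psi(\lambda_j)}$, the condition holds for all $m$ exactly when $\psi(\lambda_j)/\log j\to\infty$. As $\psi$ is monotone, this is the stated condition.

Finally, let $\bar\pi=\pi(t,\infty)$. The variable $R(t)$ is at most the time of the first jump of $S$ larger than $t$, which is exponential with rate $\bar\pi$. Hence $\varphi_j\ge\bar\pi/(\bar\pi+\lambda_j)$, and the terms are unbounded for $m\ge2$.
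\end{proof}

\begin{proof}[Proof of Proposition \ref{simple}]
For $m<n$ and $k=m+2n+1$, the difference $k-m$ is odd and $2m\le k\le3n$. Proposition \ref{bounds} gives
\begin{equation}\label{elemerr}
0\le\wt q_m-\ell_m^{(n)}\le2^{-2n-1}\,\Prb[n\le M<\infty].
\end{equation}
This proves exactness. It also bounds the right side of \eqref{pass} by $(1+n2^{-2n-1})\Prb[n\le M<\infty]$. Stage $n$ reads $\varphi_1,\dots,\varphi_{J_n},\varphi_\infty$ and solves $n$ triangular systems of size $J_n+1$.
\end{proof}

The next lemma is the half-plane form of the formula in \cite{Osi}, applied to exponentials.

\begin{lem}\label{interp}
Let $z_1,\dots,z_k>0$ be distinct and let $B(z)=\prod_l(z-z_l)/(z+z_l)$. For ${\rm Re}\,w>0$ put
\[
\gamma_l(w)=\frac{B(w)\,(w+\bar w)}{B'(z_l)(w-z_l)(z_l+\bar w)},
\]
extended to $w=z_l$ by continuity. Then
\[
\Big|e^{-ws}-\sum_l\gamma_l(w)e^{-z_ls}\Big|\le|B(w)|\qquad\text{for all }s\ge0 .
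\]
\end{lem}

\begin{proof}
By continuity we may assume that $B(w)\ne0$. Consider
\[
\frac1{2\pi\ii}\int\frac{e^{-zs}}{B(z)}\,\frac{w+\bar w}{(z-w)(z+\bar w)}\dif z,
\]
taken down the imaginary axis. There $|e^{-zs}/B(z)|=1$, so the modulus is at most $\pi^{-1}\int_\R{\rm Re}\,w\,|\ii y-w|^{-2}\dif y=1$. The integrand is $O(|z|^{-2})$ at infinity in the right half-plane. The expression therefore equals the sum of the residues there, which is $\big(e^{-ws}-\sum_l\gamma_l(w)e^{-z_ls}\big)/B(w)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{block}]
Put
\[
\sigma=L^{-3/2},\qquad\nu=r\sqrt L,\qquad Y=r/\sigma=\nu L,
\]
so that $\sqrt L\le\nu\le L^{3/4}$. Throughout, $L$ is large and $m$ ranges over $L\le m<2L$.

\emph{Step 1: minorants with frequencies in $[-Y,Y]$.}
Let $\eta_j=1/(\sigma\lambda_j)$, and let $f$ be the density of $(\tau_m-\mu_m)/\sigma$. Then $q_m(s)=\eta_mf((s-\mu_m)/\sigma)$. The characteristic function of $f$ is
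\[
\chi(u)=\prod_{j\ge m}\frac{e^{-\ii u\eta_j}}{1-\ii u\eta_j}.
\]
For $2L\le j<4L$ we have $\eta_j^2\ge c/L$, so $|\chi(u)|\le(1+cu^2/L)^{-L}$. Also $\sum_{j\ge m}\eta_j^2\le A$, and
\[
(\log\chi)'(u)=-\sum_{j\ge m}\frac{u\eta_j^2}{1-\ii u\eta_j},\qquad
(\log\chi)''(u)=-\sum_{j\ge m}\frac{\eta_j^2}{(1-\ii u\eta_j)^2}.
\]
Hence $|\chi|+|\chi'|+|\chi''|\le A(1+u^2)(1+cu^2/L)^{-L}$.

Fix a smooth even function $\omega$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define
\[
f_r(v)=\frac1{2\pi}\int e^{-\ii uv}\omega(u/r)\chi(u)\dif u,\qquad g(u)=(1-\omega(u/r))\chi(u).
\]
The function $f_r$ is real. Fourier inversion and two integrations by parts give
\[
(1+v^2)\,|f(v)-f_r(v)|\le\varepsilon_m:=\frac1{2\pi}\int|g-g''|\dif u .
\]
The function $g$ vanishes for $|u|\le r/2$, and $(1+x/L)^L$ increases with $L$ for $x\ge0$. Since $L\ge4$ and $1\le r^2\le L$,
\[
\varepsilon_m\le A\Big(1+\frac{cr^2}{4L}\Big)^{-L/2}\int\frac{1+u^2}{(1+cu^2/4)^2}\dif u\le Ae^{-cr^2}.
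\]

Now let
\[
h(v)=\frac{\cosh1-\cos v}{(\cosh1-1)(1+v^2)} .
\]
Then $1\le(1+v^2)h(v)\le5$. The Fourier transform of $h$ is proportional to $2e^{-|u|}\cosh1-e^{-|u+1|}-e^{-|u-1|}$, which vanishes for $|u|\ge1$. Set
\[
b_m(s)=\eta_m\,(f_r-\varepsilon_mh)\big((s-\mu_m)/\sigma\big).
\]
It satisfies
\[
0\le q_m(s)-b_m(s)\le\frac{6\,\varepsilon_m\eta_m}{1+((s-\mu_m)/\sigma)^2}.
\]
The points $\mu_m/\sigma$ and $\mu_{m+1}/\sigma$ are at distance exactly $\eta_m$, and $\eta_m\le AL^{-1/2}\le1$. The function $(1+v^2)^{-1}$ changes by a factor of at most $3$ over a unit interval. Comparing the sum over $m$ with the integral of this function gives
\begin{equation}\label{b1}
\sum_m\big(q_m(s)-b_m(s)\big)\le Ae^{-cr^2}.
\end{equation}
Moreover, since $\int|\chi|\le A$ and $\varepsilon_m\le A$,
\begin{equation}\label{b2}
b_m(s)=\int_{-Y}^Ye^{-\ii ys}\beta_m(y)\dif y\qquad\text{with}\quad\int|\beta_m|\le A .
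\end{equation}

\emph{Step 2: a window.}
With $\xi$ standard normal, define for $s\in\R$
\[
W(s)=\Prb\big[1/4\le Ls+\xi/\sqrt\nu\le4\big].
\]
If $Ls\notin[1/8,5]$, then $W(s)\le e^{-\nu/128}$. If $Ls\in[1/2,3]$, then $1-W(s)\le2e^{-\nu/32}$. If $s\ge0$ and $Ls\notin[1/2,3]$, then
\[
\sum_mq_m(s)\le\Prb[\tau_{2L}\le1/(2L)]+\Prb[\tau_L>3/L]\le Ae^{-cL}.
\]
The last inequality uses $L\mu_{2L}\to1$, $L\mu_L\to2$, and \eqref{mgf} with $z$ a small multiple of $\pm L^2$. Write $q_m-b_mW=(1-W)q_m+W(q_m-b_m)$ and apply \eqref{b1}. For $s\ge0$ we obtain $b_mW\le q_m$ and
\begin{equation}\label{b3}
\sum_m(q_m-b_mW)(s)\le Ae^{-cr^2}\ind\{1/8\le Ls\le5\}+Ae^{-c\nu}.
\end{equation}

\emph{Step 3: interpolation at eigenvalues.}
For large $L$ the interval $[Y,4Y]$ contains at least $\sqrt Y$ of the $\lambda_j$, and $\nu/\sqrt Y\le L^{-1/8}$. So we can choose $k=\lceil96\nu\rceil\le97\nu$ of them as the nodes $z_l$ of Lemma \ref{interp}. Let $\mathcal J$ be the set of their indices.

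If $w=Y(1+\ii v')$ with $|v'|\le5$, and $z_l=\zeta Y$ with $1\le\zeta\le4$, then
\[
\Big|\frac{w-z_l}{w+z_l}\Big|^2=1-\frac{4\zeta}{(1+\zeta)^2+v'^2}\le1-\frac4{29}\le e^{-1/8}.
\]
Thus $|B(w)|\le e^{-6\nu}$ for such $w$. In addition, $|B|\le1$ on the whole right half-plane.

The two-sided transform of the window is
\[
\widehat W(z)=\int_\R e^{zs}W(s)\dif s=\frac1L\,e^{z^2/(2\nu L^2)}\int_{1/4}^4e^{zu/L}\dif u,
\]
so $|\widehat W(Y(1+\ii v))|\le4L^{-1}e^{(9-v^2)\nu/2}$. For $|y|\le Y$, Fourier inversion gives
\[
e^{-\ii ys}W(s)=\frac Y{2\pi}\int_\R e^{-ws}\,\widehat W(Y(1+\ii v))\dif v,\qquad w=Y(1+\ii v)+\ii y .
\]
Replace $e^{-ws}$ by $\sum_l\gamma_l(w)e^{-z_ls}$. The $\gamma_l$ are bounded on the line ${\rm Re}\,w=Y$, so the result is a linear combination of the $e^{-z_ls}$ whose coefficients are continuous in $y$. Split the integral at $|v|=4$. By Lemma \ref{interp}, the error is at most
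\[
\nu\Big(8e^{-6\nu}e^{9\nu/2}+\int_{|v|>4}e^{(9-v^2)\nu/2}\dif v\Big)\le Ae^{-\nu},
\]
uniformly in $s\ge0$ and $|y|\le Y$.

Integrate against $\beta_m(y)\dif y$, use \eqref{b2} and take real parts. This yields real combinations $P_m^0$ of the $e^{-z_ls}$ with $|P_m^0-b_mW|\le A_1e^{-\nu}$ on $[0,\infty)$, for a constant $A_1=A_1(a)$. Put $P_m=P_m^0-A_1e^{-\nu}$. Then $P_m\le b_mW\le q_m$. The left side of \eqref{deficit} exceeds that of \eqref{b3} by at most $2A_1Le^{-\nu}$. This is at most $Ae^{-c\nu}$, because $L\le\nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $n\le L\le n^2$, the choice $r=n^{1/2}L^{-1/4}$ lies in $[1,L^{1/4}]$, so \eqref{fast} gives valid lower bounds. Each fixed $m$ is eventually treated by \eqref{elem}, so the algorithm is exact by \eqref{elemerr}.

The numbers $r\sqrt L=n^{1/2}L^{1/4}$ grow geometrically from $n^{3/4}$ to $n$ as $L$ runs over the blocks. Stage $n$ therefore costs at most $An$ evaluations. All stages up to $n$ together cost at most $A_2n$, for a constant $A_2=A_2(a)$.

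Let $n\ge L_0$. By \eqref{pass} and \eqref{elemerr},
\[
\Prb[N>A_2n]\le n2^{-2n-1}+\E\Big[\sum_{n\le m<2n^2}(q_m-P_m)(C(t))\Big]+\Prb[2n^2\le M<\infty].
\]
Condition on $C(t)=s$. At most six blocks satisfy $1/8\le Ls\le5$, and none does if $s=0$. For those blocks $r^2=n/\sqrt L\ge n\sqrt{s/5}$. There are $1+\log_2n$ blocks in all. Hence \eqref{deficit} bounds the sum by
\[
Ae^{-cn\sqrt s}\,\ind\{s>0\}+Ae^{-cn^{3/4}}.
\]
The last term receives no contribution from $s=0$. For $s>0$, \eqref{mgf} with $z=n^2$ gives
\[
\Prb[Z(s)\ge2n^2]=\Prb[\tau_{2n^2}>s]\le Ae^{-n^2s}\le Ae^{-n\sqrt s}.
\]
This proves \eqref{tail} for $y=A_2n$. Monotonicity and a change of constants extend it to all $y\ge0$.

Integrating \eqref{tail} against $py^{p-1}\dif y$ gives the moment bound. The bound in terms of eigenvalues follows from the case $p=1$ and the inequality $\sum_{j\ge1}e^{-\lambda_js}\ge cs^{-1/2}-1$.
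\end{proof}

\begin{proof}[Proof of Corollary \ref{inverse}]
By Markov's inequality,
\[
\Prb[R(t)<s]\le\Prb[S(s)>t]\le\frac{1-e^{-s\psi(1/t)}}{1-e^{-1}}\le2s\,\psi(1/t).
\]
So $R(t)>0$ almost surely and $\E[R(t)^{-1/2}]\le2\sqrt{2\psi(1/t)}$. Now apply Theorem \ref{main}. If $\pi(t,\infty)>0$, then $R(t)$ is bounded by an exponential variable, as in the proof of Corollary \ref{series}. Hence $\E[1/R(t)]=\infty$, and $\E[M]=\infty$ by \eqref{meanZ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For a small constant $\varepsilon=\varepsilon(a)$, put
\[
d=\lfloor\varepsilon s^{-1/2}\rfloor,\qquad\delta=s/d,\qquad s_i=s+i\delta,\qquad n=\lfloor d/10\rfloor .
\]
All $o(1)$ terms refer to $s\to0$ and are uniform over samplers.

\emph{Step 1: the target reveals the parity of $i$.}
We construct an event $H$ in the output space such that, for $0\le i\le d$ and $C(t)=s_i$,
\begin{equation}\label{parity}
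\text{the target gives $H$ mass at least $0.95$ if $i$ is even, and at most $0.05$ if $i$ is odd.}
\end{equation}
Within $[s/2,3s]$, consecutive $\mu_m$ differ by $O(s^2)=o(\delta)$. So there are integers $m_0>\dots>m_{d+1}$ with $|\mu_{m_i}-(s_i-\delta/2)|\le\delta/4$. They satisfy ${\rm Var}(\tau_{m_i})\le As^3$. By Chebyshev's inequality,
\[
\Prb[m_{i+1}\le Z(s_i)<m_i]=\Prb[\tau_{m_i}\le s_i<\tau_{m_{i+1}}]\ge1-As^3/\delta^2\ge1-A\varepsilon^2 .
\]
Fix $\varepsilon$ so that this is at least $39/40$. For (i), take $H=H_0:=\bigcup_{i\text{ even}}[m_{i+1},m_i)$.

For (ii), take
\[
x=\Big(\frac1{K-1},\dots,\frac1{K-1},0\Big),\qquad\theta=(\vartheta,\dots,\vartheta,\,a-(K-1)\vartheta),
\]
and let $\widehat M(u)=\#\{k<K:u_k>\zeta\}$. Choose $K$ so large that $m_0$ independent draws from $x$ are distinct with probability at least $0.99$. Suppose that $m<m_0$ and that the $m$ draws defining $\Pi_m(x,\cdot)$ are distinct. As $\vartheta\downarrow0$, each undrawn coordinate $k<K$ of the Dirichlet vector tends to zero in probability. Each drawn coordinate converges in law to ${\rm Beta}(1,a+m-1)$. Choosing first $\zeta>0$ and then $\vartheta>0$ small enough, we obtain $\Pi_m(x,\{\widehat M=m\})\ge39/40$ for all $m<m_0$. Then $H=\{\widehat M\in H_0\}$ satisfies \eqref{parity}.

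\emph{Step 2: two random clock laws.}
Identify a vector $v\in\R^{d+1}$ with the polynomial $v(y)=\sum_{i=0}^dv_iy^i$. Let $p^0$ and $p^1$ be the ${\rm Binomial}(d,1/2)$ law conditioned to be odd and even, respectively. Put $v=0.95(p^1-p^0)$, so that
\[
v(y)=0.95\cdot2^{1-d}(1-y)^d .
\]
Let $\xi$ be a standard Gaussian vector in $\R^{d+1}$. For $b\in\{0,1\}$ set $V=bv+d^{-2}\xi$ and
\[
g_i=0.95\,p_i^0+\frac{0.05}{d+1}+V_i-\frac{V(1)}{d+1}.
\]
Since $v(1)=0$, we have $g_i-0.95p_i^b=0.05/(d+1)+d^{-2}(\xi_i-\bar\xi)$, where $\bar\xi$ is the average of the $\xi_i$. These numbers sum to $0.05$, and with probability $1-o(1)$ they are all non-negative. On that event $G=\sum_ig_i\delta_{s_i}$ is a probability law on $[s,2s]$. By \eqref{parity}, when $C(t)\sim G$ the target gives $H$ mass at least $0.9$ if $b=1$ and at most $0.1$ if $b=0$.

The Laplace transform of $G$ at $z<\infty$ is $e^{-zs}g(y)$, where $y=e^{-z\delta}\in(0,1]$. It is a known function of $V(1)$ and $V(y)$. At $z=\infty$ it is zero.

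\emph{Step 3: $n$ evaluations do not reveal $b$.}
Run the sampler on this transform, and stop it if it asks for more than $n$ values. Its rules may be extended arbitrarily to answers that do not come from a probability law. The run is a function of the internal randomness and of $V(y_0),\dots,V(y_n)$, for adaptively chosen distinct points $y_0=1,y_1,\dots,y_n$ in $(0,1]$. If the run uses fewer distinct points, we add unused ones.

Let $\wt v$ be the polynomial of degree at most $n$ that interpolates $v$ at these points. In Newton's formula, the $l$-th divided difference has modulus at most $\sup_{[0,1]}|v^{(l)}|/l!\le2^{1-d}\binom dl$. The coefficients of $\prod_{k<l}(y-y_k)$ have $\ell^1$ norm at most $2^l$. So, whatever the points,
\[
\|\wt v\|_2\le\|\wt v\|_1\le2^{1-d}\sum_{l\le n}\binom dl2^l\le2^{1-d}\,8^n\,(5/4)^d\le2\,(0.8)^d .
\]
Apply the Gram-Schmidt procedure to the vectors $(y_k^i)_{i=0}^d$, $k=0,\dots,n$, to get orthonormal vectors $e_0,\dots,e_n$. Observing the $V(y_k)$ is equivalent to observing the $\langle V,e_k\rangle$. The vector $v-\wt v$ is orthogonal to every $e_k$, so
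\[
\sum_k\langle v,e_k\rangle^2\le4\,(0.8)^{2d}.
\]
Each $e_k$ is determined by the internal randomness and the earlier observations. Given these, $\langle V,e_k\rangle$ is normal with mean $b\langle v,e_k\rangle$ and variance $d^{-4}$. By the chain rule, the relative entropy between the runs with $b=1$ and $b=0$ is at most $2d^4(0.8)^{2d}=o(1)$.

Let $\alpha_b$ be the probability that the sampler returns a point of $H$ within $n$ evaluations. Pinsker's inequality gives $\alpha_1-\alpha_0=o(1)$. On the other hand, Step 2 and the assumed accuracy give
\[
\alpha_0\le0.2+o(1),\qquad\alpha_1\ge0.8-\sup_G\Prb_G[N>n]-o(1),
\]
where the supremum is over probability laws on $[s,2s]$. Hence $\sup_G\Prb_G[N>n]\ge0.6-o(1)$. Since $n\ge cs^{-1/2}$ for small $s$, both parts follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{post}]
Let $Z_1,\dots,Z_T$ be independent copies of $Z$, independent of $C$, and put $M_i=Z_i(C(t_i)-C(t_{i-1}))$. Condition on $C$ and use \eqref{wf}. This shows that a prior draw is obtained by sampling $\boldsymbol M=(M_1,\dots,M_T)$, drawing $x_0\sim\nu^*$ independently, and then drawing $x_i\sim\Pi_{M_i}(x_{i-1},\cdot)$ for $i=1,\dots,T$.

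Put $\lambda_\infty=\infty$ and $\rho_\infty=\ind_{\{\infty\}}$. By \eqref{moment} and conditional independence,
\[
\E\Big[\prod_i\rho_{j_i}(M_i)\Big]=\Phi(\lambda_{j_1},\dots,\lambda_{j_T}),\qquad j_i\in\Z_+\cup\{\infty\}.
\]
At stage $n$, let $F_m=F_{m,m+2n+1,J_n}$ for $m<n$, and let $F_\infty=\rho_\infty$. By Proposition \ref{bounds}(ii), $F_m(m)=1$ and $|F_m|\le2^{-2n-1}$ elsewhere. For $\boldsymbol m\in\{0,\dots,n-1,\infty\}^T$ it follows that
\[
\ell_{\boldsymbol m}^{(n)}=\E\Big[\prod_iF_{m_i}(M_i)\Big]-2^{-2n-1}
\]
is a lower bound for $\Prb[\boldsymbol M=\boldsymbol m]$, with error at most $2^{-2n}$. It is a finite linear combination of the permitted values of $\Phi$. Algorithm \ref{alg} with these bounds samples $\boldsymbol M$ exactly.

For the posterior, accept a prior draw $(x_0,\dots,x_T)$ with probability $\prod_if_{x_i}(y_i)\le1$, and repeat until acceptance.
\end{proof}

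\end{document}
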